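\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}{Property}
\newtheorem{question}{Question}

\def\form#1#2{\left\langle #1 | #2 \right\rangle}
\def\pnorm#1#2{\left\| #2 \right\|_{#1}}
\def\allone{\vec{\mathbf{1}}}
\def\symP{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\tO{\tilde{O}}
\def\reg{\mathrm{reg}}
\def\hs{\hat{\sigma}}
\def\bb{\mathbf{b}}\def\cc{\mathbf{c}}\def\dd{\mathbf{d}}\def\ee{\mathbf{e}}
\def\gv{\mathbf{g}}\def\pp{\mathbf{p}}\def\qq{\mathbf{q}}\def\uu{\mathbf{u}}
\def\ww{\mathbf{w}}\def\xx{\mathbf{x}}\def\yy{\mathbf{y}}\def\zz{\mathbf{z}}
\def\AA{\mathbf{A}}\def\DD{\mathbf{D}}\def\EE{\mathbf{E}}\def\HH{\mathbf{H}}
\def\II{\mathbf{I}}\def\JJ{\mathbf{J}}\def\MM{\mathbf{M}}\def\PP{\mathbf{P}}
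\def\QQ{\mathbf{Q}}\def\XX{\mathbf{X}}\def\YY{\mathbf{Y}}\def\XXi{\mathbf{\Xi}}

\begin{document}

\title{On the Noise Threshold for the Smoothed Complexity of\\ Leontief Market Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Leontief exchange economies with $n$ goods and $n$ traders whose bounded endowments and demands receive independent uniform or Gaussian perturbations of magnitude $\sigma$. Huang and Teng proved that equilibria are hard to compute when $\sigma$ is inverse polynomial, and conjectured that they are easy when $\sigma$ is constant. We refute this conjecture, unless \textbf{PPAD} $\subseteq$ \textbf{RP}. For every fixed $\delta>0$ and every efficiently computable $\sigma\le n^{1/4-\delta}$, finding an $n^{-\delta}/\max(1,\sigma^2)$-approximate equilibrium of the perturbed economy is \textbf{PPAD}-hard under randomized reductions.

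The exponents $1/4$ and $2$ are both optimal. With high probability over the perturbation, a polynomial-time algorithm attains exponentially small error when $\sigma\ge n^{1/4+\delta}$, and error $\tO(\sigma^{-2}+n^{-1/2})$ when $\sigma\ge n^{\delta}$. The problem can also be solved in polynomial time, with high probability, when both $\sigma$ and the error are constants.
\end{abstract}

\section{Introduction}

In a {\em Leontief economy}, traders exchange divisible goods that they consume in fixed proportions. We consider economies with $n$ goods and $n$ traders, described by two non-negative $n\times n$ matrices.
\begin{itemize}
\item Column $\ee_j$ of the {\em endowment matrix} $\EE$ is the bundle that trader $j$ owns. The supply of the market is $\EE\allone$.
\item Column $\dd_j$ of the {\em demand matrix} $\DD$ is the bundle that trader $j$ needs for one unit of utility.
\end{itemize}
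At prices $\pp$, trader $j$ can afford $u_j(\pp)=\form{\ee_j}{\pp}/\form{\dd_j}{\pp}$ units of utility. The prices form an {\em $\epsilon$-equilibrium} if
\begin{equation}\label{eqn:eq}
\DD\uu(\pp)\le(1+\epsilon)\EE\allone ,
\end{equation}
and an {\em equilibrium} if this holds with $\epsilon=0$.

Codenotti, Saberi, Varadarajan, and Ye \cite{CSVY} encoded two-person games in such economies. Huang and Teng \cite{HT} showed that the encoding tolerates small errors. Using the hardness of approximate Nash equilibria \cite{CDT}, they concluded that no algorithm finds an $\epsilon$-equilibrium in time polynomial in $n$ and $1/\epsilon$, unless \textbf{PPAD} $\subseteq$ \textbf{P}.

They also considered the smoothed model of Spielman and Teng \cite{ST}. An adversary chooses a {\em base economy} $\bar\EE\in[0,1]^{n\times n}$, $\bar\DD\in[0,2]^{n\times n}$, and the algorithm receives its {\em $\sigma$-perturbation}
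\begin{equation}\label{eqn:pert}
e_{i,j}=\max(0,\bar e_{i,j}+\sigma\zeta_{i,j}),\qquad
d_{i,j}=\max(0,\bar d_{i,j}+\sigma\zeta'_{i,j}).
\end{equation}
The $2n^2$ variables $\zeta_{i,j},\zeta'_{i,j}$ are independent, and are either all uniform on $[-1,1]$ or all standard Gaussian. Huang and Teng ruled out expected time polynomial in $n$ and $1/\sigma$, unless \textbf{PPAD} $\subseteq$ \textbf{RP}. Their reduction recovers a Nash equilibrium up to error $O(n\sqrt\epsilon+n^{1.5}\sqrt\sigma)$, so it needs $\sigma$ to be of order $n^{-3}$ or less. They conjectured a positive answer to the following question.

\begin{question}[Constant Perturbations?]\label{que:const}
For each constant $\sigma$, can an equilibrium of the perturbed economy be found in expected polynomial time?
\end{question}

The model (\ref{eqn:pert}) also makes sense for $\sigma>1$, where the noise is larger than the adversary's data. This suggests a more general question.

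\begin{question}[Noise Threshold?]
How large must $\sigma$ be, in terms of $n$ and $\epsilon$, before $\epsilon$-equilibria become easy to find?
\end{question}

Assuming \textbf{PPAD} $\not\subseteq$ \textbf{RP}, we answer Question \ref{que:const} negatively and determine the threshold at the level of exponents. Write $\sigma=n^{s}$ and $\epsilon=n^{-t}$, with $t>0$. Then finding an $\epsilon$-equilibrium of the perturbed economy is
\begin{itemize}
\item \textbf{PPAD}-hard under randomized reductions if $s<1/4$ and $t>2s$, even with inverse-polynomial success probability (Theorem \ref{thm:hard});
\item solvable in polynomial time with high probability if $s>1/4$ or $t<2s$ (Theorem \ref{thm:easy}).
\end{itemize}
We also give a polynomial-time approximation scheme for constant $\sigma$ (Theorem \ref{thm:ptas}). Hence the error $n^{-t}$ in the hardness result cannot be replaced by a constant. The guarantees of our algorithms hold with high probability over the perturbation. We do not claim bounds on expected running time.

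The closest earlier work is that of Boodaghians, Brakensiek, Hopkins, and Rubinstein \cite{BBHR}, who proved that two-person games stay hard under noise of small constant magnitude. Their theorem does not pass through the encoding of \cite{CSVY}. That encoding uses $\bar\EE=\II$, and after a constant perturbation each trader owns only a vanishing share of her own good. We borrow from \cite{BBHR} the idea of copying a small hard instance into large blocks. They add a random zero-sum game to force equilibria to be spread out. We need no such gadget: by convexity, independent noise cannot noticeably lower the average demand for a block, at any prices. We combine this fact with an encoding in which all entries of $\EE$ and $\DD$ are nearly equal.

Informally, the exponent $1/4$ arises as follows. After rescaling, the adversary moves each entry by $O(1/\sigma)$, and so controls the effect of one price on the demand for another good only to order $\sigma^{-2}$. The noise makes the demand for each good fall with its own price at a constant rate. It also leaves only about $\sqrt n$ goods with positive prices. The own-price effect therefore dominates once $\sqrt n\,\sigma^{-2}\ll1$.

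\section{Notations}

Vectors and matrices are written in bold, and $\log$ is the natural logarithm.
\begin{itemize}
\item $\allone$ and $\JJ$ are the all-ones vector and matrix, and $\form{\xx}{\yy}$ is the dot product.
\item $x_+=\max(x,0)$ and $\hs=\max(1,\sigma)$. The variable $\zeta$ is distributed as the $\zeta_{i,j}$ in (\ref{eqn:pert}). In both models $1/4\le\Ex\zeta_+\le1/2$.
\item $\symP^n$ is the set of probability vectors in $\mathbb{R}^n$, and $\Pi$ is the Euclidean projection onto it.
\item $\tO$ hides a constant power of $\log n$. Throughout, $n$ is sufficiently large.
\item {\em With high probability} means with probability $1-n^{-\omega(1)}$, uniformly over base economies.
\end{itemize}
Algorithms know $\sigma$ and read the binary digits of the perturbed entries as needed. As in \cite{CDT,HT}, \textbf{PPAD} $\subseteq$ \textbf{RP} means that every problem in \textbf{PPAD} has a randomized polynomial-time algorithm.

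We call a random variable {\em sub-Gaussian} if its sub-Gaussian norm is $O(1)$. Besides the Chernoff bound and the Berry--Esseen theorem, we use the following standard facts \cite{Vershynin}.
\begin{itemize}
\item[(F1)] Let $\xi_i$ be independent, centered and sub-Gaussian. Then $|\sum_i x_i\xi_i|$ exceeds $t\pnorm{2}{\xx}$ with probability at most $2e^{-\Omega(t^2)}$, and its $d$th moment is $O(\pnorm{2}{\xx}^d)$ for fixed $d$.
\item[(F2)] Consider $N$ independent variables, each a product of at most two sub-Gaussian variables. For $t\le1$, their average differs from its mean by more than $t$ with probability at most $2e^{-\Omega(Nt^2)}$.
\item[(F3)] The average of $n$ independent products of at most four sub-Gaussian variables is within $\tO(n^{-1/2})$ of its mean with high probability. (Truncate each factor at $\log n$ and apply Hoeffding's inequality.)
\item[(F4)] An $n\times n$ matrix with independent centered sub-Gaussian entries has operator norm $O(\sqrt n)$ with high probability.
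\end{itemize}

\section{Approximate Nash Equilibria of Symmetric Games}

A pair of mixed strategies is an {\em $\epsilon$-approximate Nash equilibrium} of a two-person game if neither player gains more than $\epsilon$ by deviating. The only hardness result we use is the following \cite{CDT}.

\begin{theorem}[Chen--Deng--Teng]\label{thm:CDT}
Finding a $1/m$-approximate Nash equilibrium of a game with payoff matrices $\PP,\QQ\in[0,1]^{m\times m}$ is \emph{\textbf{PPAD}}-complete.
\end{theorem}

For $\AA\in[0,1]^{r\times r}$ and $\xx\in\symP^r$, define the {\em regret}
\[
\reg(\xx)=\max_a(\AA\xx)_a-\xx^\top\AA\xx .
\]
The folklore symmetrization of games gives the form of Theorem \ref{thm:CDT} that we need.

\begin{corollary}[Small Regret is Hard]\label{cor:sym}
Given $\AA\in[0,1]^{r\times r}$ with $r$ even, it is \emph{\textbf{PPAD}}-hard to find $\xx\in\symP^r$ with $\reg(\xx)\le1/(10r)$.
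\end{corollary}
\begin{proof}
Let $r=2m$ and
\[
\AA=\frac12\begin{pmatrix}0&\JJ+\PP\\(\JJ+\QQ)^\top&0\end{pmatrix}.
\]
Write a solution as $\xx=(\alpha\yy,(1-\alpha)\yy')$ with $\yy,\yy'\in\symP^m$. We have $\max_a(\AA\xx)_a\ge1/4$ and $\xx^\top\AA\xx\le2\alpha(1-\alpha)$. Since $\reg(\xx)\le1/20$, it follows that $\alpha(1-\alpha)\ge1/10$. The regret is the sum of the non-negative terms $x_a(\max_l(\AA\xx)_l-(\AA\xx)_a)$. Keeping those with $a\le m$ gives
\[
\reg(\xx)\ge\frac{\alpha(1-\alpha)}2\left(\max_a(\PP\yy')_a-\yy^\top\PP\yy'\right).
\]
So the row player gains at most $20\,\reg(\xx)\le1/m$ by deviating from $(\yy,\yy')$. The terms with $a>m$ give the same bound for the column player.
\end{proof}

\section{Leontief Market Equilibria: Hardness and Algorithms in the Smoothed Model}

This section presents the reduction, the algorithms, and the main theorems. Two lemmas are proved later, in Sections \ref{sec:red} and \ref{sec:alg}.

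\subsection{Approximate Market Equilibria}

For $\pp\in\symP^n$, let $b_j(\pp)=\form{\ee_j}{\pp}$ be the budget of trader $j$, and let $c_j(\pp)=\form{\dd_j}{\pp}$ be her cost per unit of utility. Following \cite{HT}, we set $u_j(\pp)=0$ if $b_j(\pp)=0$, and $u_j(\pp)=b_j(\pp)/c_j(\pp)$ otherwise.

\begin{definition}[$\epsilon$-Equilibrium]
A vector $\pp\in\symP^n$ is an {\em $\epsilon$-equilibrium} of $(\EE,\DD)$ if $\uu(\pp)$ is finite and satisfies (\ref{eqn:eq}).
\end{definition}

The definition in \cite{HT} also lets each utility differ from $u_j(\pp)$ by a factor $1\pm\epsilon$. For $\epsilon\le1/2$, such prices form a $4\epsilon$-equilibrium in our sense, so the two notions are interchangeable here. Because their perturbations are tiny, Huang and Teng keep the supply at $\allone$. We use the true supply $\EE\allone$. The end of Section \ref{sec:red} shows that hardness also holds if the rows of $\EE$ are instead rescaled to sum to $1$.

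Multiplying $\EE$ or $\DD$ by a positive number does not change the $\epsilon$-equilibria. The {\em excess demand} per trader, and Walras' law for it, are
\begin{equation}\label{eqn:walras}
\zz(\pp)=\tfrac1n\left(\DD\uu(\pp)-\EE\allone\right),\qquad \form{\zz(\pp)}{\pp}=0 .
\end{equation}
The usual fixed-point argument gives existence.

\begin{lemma}[Existence]\label{lem:exist}
Suppose $\DD$ has no zero column, and let $e_{\rm av}$ be the average entry of $\EE$. For each $\nu\in(0,1)$ there is $\qq\in\symP^n$ such that $\pp=(1-\nu)\qq+\nu\allone/n$ satisfies $z_i(\pp)\le\nu e_{\rm av}/(1-\nu)$ for all $i$. Moreover, an equilibrium exists.
\end{lemma}
\begin{proof}
The map $\zz$ is continuous on $C=(1-\nu)\symP^n+\nu\allone/n$. By Brouwer's theorem, some $\pp\in C$ equals the projection of $\pp+\zz(\pp)$ onto $C$. Then $\form{\zz(\pp)}{\pp'}\le\form{\zz(\pp)}{\pp}=0$ for all $\pp'\in C$. Taking the $i$th vertex of $C$ gives $(1-\nu)z_i\le-\frac\nu n\sum_l z_l\le\nu e_{\rm av}$.

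As $\nu\to0$, the vectors $\uu(\pp)$ stay bounded because $\DD$ has no zero column. A limit point $(\pp^*,\uu^*)$ satisfies $\DD\uu^*\le\EE\allone$ and $u^*_jc_j(\pp^*)=b_j(\pp^*)$. Thus $\uu(\pp^*)\le\uu^*$, and $\pp^*$ is an equilibrium.
\end{proof}

A perturbed demand matrix has a zero column with probability at most $n2^{-n}$.

\subsection{Reduction from NASH to Perturbed LEONTIEF}

Let $\AA=(A_{a,l})\in[0,1]^{r\times r}$ with $r\ge2$, and put $\eta=1/(8r\hs)$. We first define a small economy $(\EE^*,\DD^*)$. It has $r$ goods and $2r$ traders, whom we call {\em types}. For a good $a$ and a type $t=(l,\pm)$ with $1\le l\le r$, let
\[
d^*_{a,t}=1\pm\eta A_{a,l},\qquad e^*_{a,t}=1\pm\eta\left(A_{a,l}+[a=l]\right),
\]
where $[a=l]$ is $1$ if $a=l$ and $0$ otherwise. All entries are within $2\eta\le1/8$ of $1$, and each row of $\EE^*$ has average $1$.

Now let $n\ge r^2$ be a multiple of $2r$. Divide the $n$ goods into equal blocks $G_1,\dots,G_r$, and the $n$ traders into $2r$ equal groups $T_t$, one for each type. We choose the base economy so that its perturbation is, in expectation, close to a scaled copy of the small economy.

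Let $h(x)=\Ex(x+\sigma\zeta)_+$ and $\mu=h(1/2)$. Then $\max(1/2,\sigma/4)\le\mu\le\hs$. On $[0,1]$ the slope $h'(x)=\Pr[x+\sigma\zeta>0]$ lies in $[1/2,1]$. So on this interval $h/\mu$ is $2$-Lipschitz and takes every value within $1/(4\hs)\ge2\eta$ of $1$. By bisection we find $\bar e_{i,j},\bar d_{i,j}\in[0,1]$ such that
\[
\left|h(\bar e_{i,j})/\mu-e^*_{a,t}\right|\le1/n,\qquad
\left|h(\bar d_{i,j})/\mu-d^*_{a,t}\right|\le1/n\qquad(i\in G_a,\ j\in T_t).
\]
Call this base economy $\pi(\AA,n,\sigma)$. A price vector $\pp$ is decoded into the mixed strategy $\xx(\pp)$ with $x_a=\sum_{i\in G_a}p_i$.

\begin{lemma}[Games in Perturbed Markets]\label{lem:red}
Let $\sigma>0$ and $\rho=\sqrt{r/n}\,\log n$. With high probability, the $\sigma$-perturbation of $\pi(\AA,n,\sigma)$ has the following property. For all $\epsilon\in[0,1]$, every $\epsilon$-equilibrium $\pp$ satisfies
\[
\reg(\xx(\pp))\le64r^3\hs^2(\epsilon+13\rho)+\frac1{32r^2}.
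\]
\end{lemma}

This lemma yields our first main result.

\begin{theorem}[Hardness below the Threshold]\label{thm:hard}
Fix $\delta\in(0,1/4)$ and either perturbation model. Let $\sigma=\sigma(n)$ be computable in polynomial time, and suppose that
\[
0<\sigma\le n^{1/4-\delta},\qquad 0\le\epsilon\le n^{-\delta}/\max(1,\sigma^2).
\]
Suppose a randomized polynomial-time algorithm finds, for every base economy, an $\epsilon$-equilibrium of its $\sigma$-perturbation with probability at least $n^{-O(1)}$ over the perturbation and its own coins. Then \emph{\textbf{PPAD} $\subseteq$ \textbf{RP}}. The same holds if the algorithm only finds a price vector within $\ell_1$-distance $n^{-\delta}$ of an $\epsilon$-equilibrium.
\end{theorem}
\begin{proof}
Let $\AA$ be an instance of Corollary \ref{cor:sym}. We may assume that $r$ is large, since games of constant size can be solved by enumerating supports. Put $n=r^{\lceil5/\delta\rceil}$, so that $2r$ divides $n$ and $n^\delta\ge r^5$. Construct $\pi(\AA,n,\sigma)$, perturb it, and run the algorithm. It reads polynomially many digits, and these can be sampled with exponentially small error in total variation.

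We have $\hs^2\epsilon\le r^{-5}$ and $13\hs^2\rho\le13\sqrt r\,n^{-2\delta}\log n\le r^{-5}$. Also, $\pp\mapsto\reg(\xx(\pp))$ is $3$-Lipschitz in the $\ell_1$-norm. By Lemma \ref{lem:red}, with probability at least $n^{-O(1)}$ the decoded output has regret at most
\[
\frac{128}{r^2}+\frac1{32r^2}+\frac3{r^5}\le\frac1{10r}.
\]
The regret can be checked in polynomial time, so polynomially many independent trials find a solution with probability at least $1/2$.
\end{proof}

Stopping an algorithm at twice its expected running time and applying Markov's inequality settles Question \ref{que:const}.

\begin{corollary}[Constant Perturbations]
Fix any constants $\sigma>0$ and $t>0$. Unless \emph{\textbf{PPAD} $\subseteq$ \textbf{RP}}, no algorithm computes an equilibrium, or an $n^{-t}$-equilibrium, of the $\sigma$-perturbation of every base economy in expected polynomial time.
\end{corollary}

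\subsection{Market Equilibria under Large Perturbations}\label{sec:large}

Fix $\delta\in(0,1/8]$, let $\sigma\ge n^\delta$, and let the base economy be arbitrary. Divide $\EE$ and $\DD$ by $\sigma\Ex\zeta_+$, and set
\[
\tau=\max\left(1/\sigma,\ n^{-1/4-\delta}\right),\qquad\theta=\sqrt\tau\log n,\qquad v=\mathrm{Var}\left(\zeta_+/\Ex\zeta_+\right).
\]
Here $v=5/3$ for uniform noise and $v=\pi-1$ for Gaussian noise, so $v>1$. Each rescaled entry is within $8/\sigma$ of a copy of $\zeta_+/\Ex\zeta_+$. It is therefore sub-Gaussian, with mean $1+O(\tau)$ and variance $v+O(\tau)$. Define
\[
\XX=\DD-\JJ,\qquad\YY=\EE-\JJ,\qquad\gv=\tfrac1n(\DD-\EE)\allone,\qquad\MM=\tfrac1n\XX(\YY-\XX)^\top .
\]
For $\pp\in\symP^n$, let $\beta_j=(\YY^\top\pp)_j=b_j(\pp)-1$ and $\gamma_j=(\XX^\top\pp)_j=c_j(\pp)-1$. We call $\pp$ {\em regular} if $|\beta_j|,|\gamma_j|\le\theta$ for all $j$. At regular prices,
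\[
u_j(\pp)=1+\beta_j-\gamma_j+\psi(\beta_j,\gamma_j),\qquad\mbox{where }\psi(\beta,\gamma)=\frac{\gamma(\gamma-\beta)}{1+\gamma}.
\]
For arbitrary $\pp$, let $w_j(\pp)$ be the value of $\psi$ after $\beta_j$ and $\gamma_j$ are clipped to $[-\theta,\theta]$. Define the {\em residual}
\[
R(\pp)=(\MM+v\II)\pp+\tfrac1n\XX\ww(\pp).
\]
Since $\zz=\gv+\frac1n(\XX+\JJ)(\uu-\allone)$, every regular $\pp$ satisfies
\begin{equation}\label{eqn:decomp}
\zz(\pp)=\gv-v\pp+R(\pp)+(\mbox{a multiple of }\allone).
\end{equation}

\begin{quotation}
\noindent{\bf Algorithm} {\tt ClippedTatonnement}$(\EE,\DD)$
\begin{itemize}
\item[1.] Let $\pp^0=\Pi(\gv/v)$.
\item[2.] For $\ell=0,1,\dots$, let $\pp^{\ell+1}=\Pi\left((\gv+R(\pp^\ell))/v\right)$.
\end{itemize}
\end{quotation}
At regular prices, Step 2 is the projected t\^atonnement step $\pp\mapsto\Pi(\pp+\zz(\pp)/v)$.

\begin{lemma}[Prices under Large Perturbations]\label{lem:alg}
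With high probability, the following hold.
\begin{itemize}
\item[(a)] The vector $\pp^0$ is regular, and $\max_iz_i(\pp^0)=\tO(\tau^2+n^{-1/2})$.
\item[(b)] If $\sigma\ge n^{1/4+\delta}$, there is a regular equilibrium $\pp^*$ with $\|\pp^\ell-\pp^*\|_2\le2^{-\ell}$ for all $\ell$. If the vectors $\gv$ and $\gv+R(\pp^\ell)$ are evaluated with Euclidean error at most $\iota\le1/n$, the bound becomes $2^{-\ell}+2\iota$.
\end{itemize}
\end{lemma}

\begin{theorem}[Algorithms above the Threshold]\label{thm:easy}
Fix $\delta>0$ and either perturbation model. For every base economy, the following hold with high probability over its $\sigma$-perturbation.
\begin{itemize}
\item[(a)] If $\sigma\ge n^\delta$, then Step 1 gives an $\tO(\sigma^{-2}+n^{-1/2})$-equilibrium in polynomial time.
\item[(b)] If $\sigma\ge n^{1/4+\delta}$, then for every $\epsilon\in(0,1)$ the algorithm finds an $\epsilon$-equilibrium with $O(n^2\log(n/\epsilon))$ arithmetic operations on numbers of $O(\log(n/\epsilon))$ bits.
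\end{itemize}
\end{theorem}
\begin{proof}
We may decrease $\delta$, so assume $\delta\le1/8$. By (F1), with high probability all entries of $\XX$ and $\YY$ are at most $\log n$ in absolute value, and every row of $\EE$ has average at least $1/2$. Then $\max_iz_i(\pp)\le\epsilon/2$ implies that $\pp$ is an $\epsilon$-equilibrium.

Suppose we move a regular vector by $\ell_1$-distance $\lambda\le1/n$ within $\symP^n$. Each $b_j$ and $c_j$ starts within $\theta=o(1)$ of $1$ and changes by at most $\lambda\log n$. So each $u_j$ changes by $O(\lambda\log n)$, and each $z_i$ by $O(\lambda\log^2n)$.

Part (a) now follows from Lemma \ref{lem:alg}(a), with $\gv$ evaluated to error $n^{-3}$, because $\tau^2\le\sigma^{-2}+n^{-1/2}$. Part (b) follows from Lemma \ref{lem:alg}(b) with $\iota=\epsilon/n^3$ and $\ell=\lceil\log_2(1/\iota)\rceil$. Each iteration consists of $O(1)$ matrix-vector products and one projection, which is computed by sorting.
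\end{proof}

\begin{corollary}[The Threshold]
Let $\sigma=n^s$ and $\epsilon=n^{-t}$ for rational constants $s$ and $t>0$. Finding an $\epsilon$-equilibrium of a $\sigma$-perturbed economy is \emph{\textbf{PPAD}}-hard under randomized reductions if $s<1/4$ and $t>2s$. It can be done in polynomial time with high probability if $s>1/4$ or $t<2s$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:hard} with a small $\delta$ in the first case. Apply Theorem \ref{thm:easy}(b) if $s>1/4$, and Theorem \ref{thm:easy}(a) if $0<t<2s\le1/2$.
\end{proof}

\subsection{Constant Perturbations and Constant Accuracy}

Our last theorem uses the sampling argument of Maurey \cite{Pisier}. Arguments of this kind were applied to games in \cite{LMM,Barman}.

\begin{theorem}[A Smoothed Approximation Scheme]\label{thm:ptas}
Fix $\sigma_0\in(0,1]$ and let $\sigma\ge\sigma_0$. For every base economy and every $\epsilon\in(0,1)$, with high probability an $\epsilon$-equilibrium of the $\sigma$-perturbation can be found in time $n^{O(\epsilon^{-6}\sigma_0^{-10})}$.
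\end{theorem}
\begin{proof}
Divide $\EE$ and $\DD$ by $\hs$. The entries become sub-Gaussian, with means at least $\sigma_0/4$. Write $|\yy|_d=(\frac1n\sum_j|y_j|^d)^{1/d}$. By (F3), with high probability every row and column of $\EE$ and $\DD$ has average at least $\sigma_0/5$ and $|\cdot|_4$-norm $O(1)$.

Let $\nu\le1/2$, and take $\qq$ and $\pp$ from Lemma \ref{lem:exist}. Let $\qq'$ be the empirical distribution of $N$ independent samples from $\qq$, and let $\pp'=(1-\nu)\qq'+\nu\allone/n$. Write $\bb,\cc$ and $\bb',\cc'$ for the budgets and costs at $\pp$ and $\pp'$. The expectation of $|\bb'-\bb|_2^2+|\cc'-\cc|_2^2$ is $O(1/N)$. Fix a sample that attains this bound.

All costs at $\pp$ and $\pp'$ are at least $\kappa=\nu\sigma_0/5$, so
\[
|u_j(\pp')-u_j(\pp)|\le|b'_j-b_j|/\kappa+b_j|c'_j-c_j|/\kappa^2 .
\]
The vector $\bb$ is a convex combination of rows of $\EE$, so $|\bb|_4=O(1)$. Multiply the last inequality by $d_{i,j}$, average over $j$, and apply H\"older's inequality with exponents $4,4,2$. This gives
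\[
z_i(\pp')\le z_i(\pp)+O\left(\kappa^{-2}N^{-1/2}\right)\le O\left(\nu+\kappa^{-2}N^{-1/2}\right).
\]
For suitable $\nu=\Theta(\epsilon\sigma_0)$ and $N=\Theta(\epsilon^{-6}\sigma_0^{-10})$, the right side is at most $\epsilon\sigma_0/10$. Then $\pp'$ is an $\epsilon/2$-equilibrium. The algorithm tests all $n^N$ samples, and the remaining slack $\epsilon/2$ absorbs rounding errors.
\end{proof}

\section{The Analysis of the Reduction}\label{sec:red}

We prove Lemma \ref{lem:red} through three properties. Let $(\EE,\DD)$ be the $\sigma$-perturbation of $\pi(\AA,n,\sigma)$, divided by $\mu$. Since $\mu\ge\hs/4$, an entry with noise variable $\zeta$ lies between $0$ and $4(1+|\zeta|)$, so it is sub-Gaussian.

For $\xx\in\symP^r$, let $b^*_t$, $c^*_t$ and $u^*_t$ be the budget, cost and utility of type $t$ in the small economy at prices $\xx$. Then $b^*_t,c^*_t\in[7/8,9/8]$ and $u^*_t\le2$. Let
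\[
F_a(\xx)=\frac1{2r}\sum_td^*_{a,t}u^*_t
\]
be the average demand for good $a$ in the small economy.

\begin{property}[Demand Measures Regret]\label{pro:regret}
If $F_a(\xx)\le1+\lambda$ for all $a$, then $\reg(\xx)\le r\lambda/\eta^2+2\eta^2$.
\end{property}
\begin{proof}
Let $\alpha_l=\sum_ax_aA_{a,l}\in[0,1]$. Type $t=(l,\pm)$ has $c^*_t=1\pm\eta\alpha_l$ and $b^*_t=c^*_t\pm\eta x_l$. Each row of $\DD^*$ has average $1$, so
\begin{align*}
F_a(\xx)&=1+\frac\eta{2r}\sum_lx_l\left(\frac{1+\eta A_{a,l}}{1+\eta\alpha_l}-\frac{1-\eta A_{a,l}}{1-\eta\alpha_l}\right)\\
&=1+\frac{\eta^2}r\sum_lx_l\,\frac{A_{a,l}-\alpha_l}{1-\eta^2\alpha_l^2}.
\end{align*}
The last sum is within $2\eta^2$ of $\sum_lx_l(A_{a,l}-\alpha_l)=(\AA\xx)_a-\xx^\top\AA\xx$.
\end{proof}

Below, $\mathrm{av}_{j\in S}$ denotes the average over $j\in S$.

\begin{property}[Block Averages]\label{pro:block}
With high probability, for all blocks $a,a'$, all types $t$, and all $i\in G_a$, $i'\in G_{a'}$ and $j'\in T_t$,
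\begin{align}
\left|\mathrm{av}_{j\in T_t}\,e_{i,j}-e^*_{a,t}\right|&\le\rho,\label{eqn:b1}\\
\left|\mathrm{av}_{j\in T_t}\,e_{i,j}d_{i',j}-e^*_{a,t}d^*_{a',t}\right|&\le\rho,\label{eqn:b2}\\
\left|\mathrm{av}_{l\in G_a}\,d_{l,j'}-d^*_{a,t}\right|&\le\rho.\label{eqn:b3}
\end{align}
\end{property}
\begin{proof}
The entries $e_{i,j}$ and $d_{i',j}$ are independent, also when $i=i'$. So the mean of each average is within $3/n\le\rho/2$ of its target. Each average has at least $n/(2r)$ independent terms. By (F2), it differs from its mean by more than $\rho/2$ with probability $e^{-\Omega(\log^2n)}$. There are $O(n^3)$ averages.
\end{proof}

The next property holds at all prices, including those concentrated on a few goods.

\begin{property}[Utility Lower Bound]\label{pro:jensen}
Assume (\ref{eqn:b1}) and (\ref{eqn:b2}). Let $\pp\in\symP^n$ have finite utilities, and let $\xx=\xx(\pp)$. Then $\mathrm{av}_{j\in T_t}\,u_j(\pp)\ge u^*_t-8\rho$ for every type $t$.
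\end{property}
\begin{proof}
The function $1/c$ lies above its tangent at $c^*_t$. Hence, for $j\in T_t$,
\[
u_j\ge\frac{2b_j}{c^*_t}-\frac{b_jc_j}{(c^*_t)^2}.
\]
This is also valid when $b_j=0$, since then both sides vanish. Summing (\ref{eqn:b1}) with weights $p_i$ gives $\mathrm{av}_{j\in T_t}\,b_j\ge b^*_t-\rho$. Summing (\ref{eqn:b2}) with weights $p_ip_{i'}$ gives $\mathrm{av}_{j\in T_t}\,b_jc_j\le b^*_tc^*_t+\rho$. Therefore
\[
\mathrm{av}_{j\in T_t}\,u_j\ge\frac{b^*_t}{c^*_t}-\frac{2\rho}{c^*_t}-\frac\rho{(c^*_t)^2}\ge u^*_t-8\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Assume the conclusion of Property \ref{pro:block}, and note that $\rho=o(1)$ because $n\ge r^2$. Let $\pp$ be an $\epsilon$-equilibrium and $\xx=\xx(\pp)$. Divide (\ref{eqn:eq}) by $n$ and average its rows over $G_a$.

By (\ref{eqn:b1}), the right side is at most $(1+\epsilon)(1+\rho)\le1+\epsilon+2\rho$. Utilities are non-negative, so by (\ref{eqn:b3}) and Property \ref{pro:jensen} the left side is at least
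\[
\frac1{2r}\sum_t(d^*_{a,t}-\rho)\,\mathrm{av}_{j\in T_t}\,u_j
\ge\frac1{2r}\sum_t(d^*_{a,t}-\rho)(u^*_t-8\rho)\ge F_a(\xx)-11\rho .
\]
Thus $F_a(\xx)\le1+\epsilon+13\rho$ for all $a$. Now apply Property \ref{pro:regret} with $\eta=1/(8r\hs)$.
\end{proof}

Finally, suppose that the rows of $\EE$ are rescaled to sum to $1$ while $\DD$ is left unchanged. By (\ref{eqn:b1}), the original row sums all lie between $n(1-\rho)$ and $n(1+\rho)$. An $\epsilon$-equilibrium of the rescaled economy is therefore an $(\epsilon+O(\rho))$-equilibrium of $(\EE,\DD)$. So Theorem \ref{thm:hard} holds under this convention too.

\section{The Analysis of the Algorithm}\label{sec:alg}

We prove Lemma \ref{lem:alg}, using the notation of Section \ref{sec:large}. Write $\XX=\bar\XX+\XXi$ and $\YY=\bar\YY+\HH$, where $\bar\XX$ and $\bar\YY$ are the expectations. The entries of $\bar\XX$ and $\bar\YY$ are $O(\tau)$. The entries of $\XXi$ and $\HH$ are independent, centered and sub-Gaussian.

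Let $k=\lceil n^{1/2+\delta}\rceil$. A price vector is {\em sparse} if it has at most $6k$ nonzero coordinates. Let $\pnorm{*}{\yy}$ be the largest Euclidean norm of a restriction of $\yy$ to $12k$ coordinates.

We use three facts about $\qq=\Pi(\yy)$. First, $q_i=(y_i-\lambda)_+$ for some real $\lambda$. Second, the optimality condition of the projection is
\begin{equation}\label{eqn:opt}
y_i-q_i\le\form{\yy-\qq}{\qq}\qquad\mbox{for all }i.
\end{equation}
Third, if $\qq'=\Pi(\yy')$, then $\pnorm{2}{\qq-\qq'}^2\le\form{\qq-\qq'}{\yy-\yy'}$. In particular,
\begin{equation}\label{eqn:firm}
\pnorm{2}{\qq-\qq'}\le\pnorm{*}{\yy-\yy'}\qquad\mbox{if $\qq$ and $\qq'$ are sparse.}
\end{equation}

\begin{property}[Norm Bounds]\label{pro:norm}
With high probability, all entries of $\XX$ and $\YY$ are at most $\log n$ in absolute value, and $\|\pp^0\|_2^2\le\|\pp^0\|_\infty=O(\tau)$. If $\sigma\ge n^{1/4+\delta}$, then with high probability every $\xx\in\mathbb{R}^n$ with at most $12k$ nonzero coordinates also satisfies
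\begin{align}
\|\XX^\top\xx\|_2+\|\YY^\top\xx\|_2&\le O(\sqrt n)\pnorm{2}{\xx},\label{eqn:n1}\\
\pnorm{*}{(\MM+v\II)\xx}&\le O(\sqrt k\,\tau^2)\pnorm{1}{\xx}+\tO(\sqrt\tau)\pnorm{2}{\xx}.\label{eqn:n2}
\end{align}
\end{property}
\begin{proof}
Fact (F1) bounds the entries, and gives $\pnorm{\infty}{\gv}\le O(\tau)+n^{-1/2}\log n=O(\tau)$. Two coordinates of $\pp^0$ differ by at most $2\pnorm{\infty}{\gv}$, and the smallest is at most $1/n$. Hence $\|\pp^0\|_\infty=O(\tau)$.

Now let $\sigma\ge n^{1/4+\delta}$. Then $\tau=n^{-1/4-\delta}$, and since $\delta\le1/8$,
\begin{equation}\label{eqn:param}
k\tau^2=O(n^{-\delta}),\qquad k/n=O(\tau).
\end{equation}
We have $\|\bar\XX^\top\xx\|_2\le O(\tau\sqrt n)\pnorm{1}{\xx}\le O(\tau\sqrt{nk})\pnorm{2}{\xx}$, and likewise for $\bar\YY$. Together with (F4), this proves (\ref{eqn:n1}).

For (\ref{eqn:n2}), write $\MM=\MM_1+\MM_2$, where
\begin{align*}
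\MM_1&=\tfrac1n\left(\bar\XX(\bar\YY-\bar\XX)^\top+\bar\XX(\HH-\XXi)^\top+\XXi(\bar\YY-\bar\XX)^\top\right),\\
\MM_2&=\tfrac1n\XXi(\HH-\XXi)^\top .
\end{align*}
By (F1), with high probability all entries of $\MM_1$ are $O(\tau^2+\tau n^{-1/2}\log n)=O(\tau^2)$. This gives the first term of (\ref{eqn:n2}).

The matrix $\Ex\MM_2+v\II$ is diagonal, with entries $O(\tau)$. For fixed unit vectors $\xx$ and $\yy$, the number $\yy^\top\MM_2\xx$ is an average of $n$ independent products of two sub-Gaussian variables. By (F2), it differs from its mean by more than $\sqrt{k/n}\,\log n$ with probability $e^{-\Omega(k\log^2n)}$. Choose a $1/4$-net of the unit sphere on each set of $12k$ coordinates. These nets have $e^{O(k\log n)}$ points in total. By a union bound over pairs of net points, with high probability every $12k\times12k$ submatrix of $\MM_2-\Ex\MM_2$ has operator norm at most $2\sqrt{k/n}\,\log n=\tO(\sqrt\tau)$. This gives the second term.
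\end{proof}

\begin{property}[Few Positive Prices]\label{pro:sparse}
With high probability, $\Pi((\gv+\yy)/v)$ is sparse for every $\yy$ with $\pnorm{*}{\yy}\le n^{-1/4}$.
\end{property}
\begin{proof}
Put $\Delta=1/(\sqrt n\log n)$. We first find a gap among the largest coordinates of $\gv$. The $g_i$ are independent, with means $m_i$ and standard deviations $s_i=\Theta(n^{-1/2})$. Let $Q$ be the upper tail of the standard Gaussian distribution, and let
\[
N(\lambda)=\sum_iQ\left((\lambda-m_i)/s_i\right).
\]
The Berry--Esseen theorem bounds the difference between $\Pr[g_i>\lambda]$ and the $i$th term by $O(n^{-1/2})$. So for every $\lambda$, the expected number of $i$ with $g_i>\lambda$ is within $O(\sqrt n)=o(k)$ of $N(\lambda)$.

By continuity, choose $\lambda$ with $N(\lambda)=3k$. The Gaussian hazard rate satisfies $-Q'(x)/Q(x)\le1+x_+$. Hence, for $0\le h=O(1/\log n)$, we have $Q(x-h)\le(1+o(1))Q(x)$ when $x\le2\sqrt{\log n}$. For larger $x$ we have $Q(x-h)\le1/n$. Taking $h=\Delta/s_i$ in the $i$th term shows that $N(\lambda-\Delta)\le4k$. By the Chernoff bound, with high probability at least $2k$ coordinates of $\gv$ exceed $\lambda$, and at most $5k$ exceed $\lambda-\Delta$.

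Let $\pnorm{*}{\yy}\le n^{-1/4}$. Since $\Delta\sqrt k/4>n^{-1/4}$, fewer than $k$ coordinates have $|y_i|\ge\Delta/4$. So at least $k$ coordinates of $\gv+\yy$ exceed $\lambda-\Delta/4$, and at most $6k$ exceed $\lambda-3\Delta/4$. Suppose a good outside the second set had a positive price. Then every good in the first set would have price at least $\Delta/(2v)$. This is impossible, because $k\Delta/(2v)>1$.
\end{proof}

Call the perturbed economy {\em typical} if the conclusions of Properties \ref{pro:norm} and \ref{pro:sparse} hold. Let $K$ be the set of sparse price vectors within Euclidean distance $\sqrt\tau$ of $\pp^0$. This set is closed. In a typical economy it contains $\Pi((\gv+\yy)/v)$ whenever $\pnorm{2}{\yy}\le1/n$, and in particular it contains $\pp^0$.

\begin{property}[Contraction]\label{pro:contr}
Let $\sigma\ge n^{1/4+\delta}$, and let the economy be typical.
\begin{itemize}
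\item[(i)] $\pnorm{*}{R(\pp)-R(\qq)}\le\frac12\pnorm{2}{\pp-\qq}$ for all sparse $\pp$ and $\qq$.
\item[(ii)] $\Pi((\gv+R(\pp)+\yy)/v)\in K$ for all $\pp\in K$ and $\pnorm{2}{\yy}\le1/n$.
\end{itemize}
Consequently, Step 2 is a $\frac12$-contraction of $K$, and it has a unique fixed point $\pp^*\in K$.
\end{property}
\begin{proof}
By duality, (\ref{eqn:n1}) gives $\pnorm{*}{\XX\ww}\le O(\sqrt n)\pnorm{2}{\ww}$ for every $\ww\in\mathbb{R}^n$. On $[-\theta,\theta]^2$, the function $\psi$ has absolute value $O(\theta^2)$ and is $O(\theta)$-Lipschitz. Clipping preserves both bounds.

For sparse $\pp$ and $\qq$, (\ref{eqn:n1}) now gives $\pnorm{2}{\ww(\pp)-\ww(\qq)}\le O(\theta\sqrt n)\pnorm{2}{\pp-\qq}$. Using (\ref{eqn:n2}) and $\pnorm{1}{\pp-\qq}\le\sqrt{12k}\pnorm{2}{\pp-\qq}$, we obtain
\[
\pnorm{*}{R(\pp)-R(\qq)}\le\left(O(k\tau^2)+\tO(\sqrt\tau)+O(\theta)\right)\pnorm{2}{\pp-\qq}.
\]
The factor is $o(1)$ by (\ref{eqn:param}), which proves (i).

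If $\pp\in K$, then $\pnorm{2}{\pp}=O(\sqrt\tau)$. Therefore
\[
\pnorm{*}{R(\pp)+\yy}\le O(\sqrt k\,\tau^2)+\tO(\tau)+O(\theta^2)+1/n=\tO(\tau).
\]
This is at most $n^{-1/4}$, so the new vector is sparse by Property \ref{pro:sparse}. By (\ref{eqn:firm}), it is within $\tO(\tau)\le\sqrt\tau$ of $\pp^0$. This proves (ii). The last claim follows from (i), (ii), (\ref{eqn:firm}) and Banach's fixed-point theorem.
\end{proof}

We next show that clipping has no effect at the prices we care about. These prices depend on all the traders, so we use a leave-one-out argument.

\begin{property}[Regularity]\label{pro:regular}
With high probability, $\pp^0$ is regular. If $\sigma\ge n^{1/4+\delta}$, then with high probability $\pp^*$ is regular too.
\end{property}
\begin{proof}
Consider $\pp^*$ first, and fix a trader $j$. Form a second economy by resampling the noise in column $j$ of both matrices. It has the same distribution as the first, so with high probability both are typical. Let $\gv'$, $R'$ and $\qq$ be its counterparts of $\gv$, $R$ and $\pp^*$. For every $\pp\in\symP^n$,
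\[
\gv+R(\pp)=v\pp+\frac1n\sum_l\left(\dd_l-\ee_l+(\beta_l-\gamma_l+w_l)(\dd_l-\allone)\right).
\]
Only the term $l=j$ differs between the two economies, and its coordinates are $O(\log^2n)$ in each. Hence $\pnorm{*}{\gv+R(\qq)-\gv'-R'(\qq)}=\tO(\sqrt k/n)$. By (\ref{eqn:firm}) and Property \ref{pro:contr}(i),
\[
\pnorm{2}{\pp^*-\qq}\le\pnorm{*}{\gv+R(\pp^*)-\gv'-R'(\qq)}\le\tfrac12\pnorm{2}{\pp^*-\qq}+\tO(\sqrt k/n).
\]
Both vectors are sparse, so $\pnorm{1}{\pp^*-\qq}=\tO(k/n)=\tO(n^{-3/8})$. Since $\theta\ge n^{-3/16}$, replacing $\pp^*$ by $\qq$ changes $\beta_j$ and $\gamma_j$ by $o(\theta)$.

The second economy is independent of the original column $j$. Condition on it, and suppose it is typical, so that $\pnorm{2}{\qq}=O(\sqrt\tau)$. Then $(\YY^\top\qq)_j$ and $(\XX^\top\qq)_j$ have means $O(\tau)$. By (F1), they exceed $\theta/2$ in absolute value with probability $e^{-\Omega(\log^2n)}$. A union bound over $j$ shows that $\pp^*$ is regular with high probability.

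For $\pp^0$, use the same argument with $R$ and $R'$ replaced by zero. It does not need Property \ref{pro:contr}, so it applies to all $\sigma\ge n^\delta$.
\end{proof}

\begin{property}[Small Residual]\label{pro:resid}
With high probability, $\|R(\pp^0)\|_\infty=\tO(\tau^2+n^{-1/2})$.
\end{property}
\begin{proof}
Let $f(\beta,\gamma)=(\beta-\gamma)(1-\gamma+\gamma^2)$. At regular prices, $u_j-1=f(\beta_j,\gamma_j)+O(\theta^4)$. So in a typical economy, every regular $\pp$ satisfies
\begin{equation}\label{eqn:Ri}
R_i(\pp)=vp_i+\frac1n\sum_jx_{i,j}(u_j-1)=vp_i+S_i(\pp)+\tO(\tau^2),
\end{equation}
where $S_i(\pp)=\frac1n\sum_jx_{i,j}f(\beta_j,\gamma_j)$.

Expand $S_i$ as a combination of products $p_{i_1}\cdots p_{i_d}$ over ordered tuples of length $d\le3$. Each coefficient is a signed sum of at most two averages of the kind covered by (F3). So with high probability all coefficients are within $\tO(n^{-1/2})$ of their means. Let $\bar S_i$ be the polynomial with the mean coefficients. For each $d$ the products are non-negative and sum to $1$, so
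\begin{equation}\label{eqn:unif}
|S_i(\pp)-\bar S_i(\pp)|=\tO(n^{-1/2})\qquad\mbox{for all $i$ and all }\pp\in\symP^n .
\end{equation}

We now evaluate $\bar S_i$ at a deterministic $\pp\in\symP^n$ with $\pnorm{\infty}{\pp}=O(\tau)$. Fix $j$, and write $x_{i,j}=\bar x+\xi$, where $\bar x=O(\tau)$ and $\xi$ is centered. Put $\beta=\beta_j$, $\gamma=\gamma_j$ and $\gamma'=\gamma-p_i\xi$. The pair $(\beta,\gamma')$ is independent of $\xi$. Each of $\beta,\gamma,\gamma'$ has mean $O(\tau)$ and, by (F1), $d$th absolute moment $O(\tau^{d/2})$.

Since $f$ has no constant term, $\Ex f(\beta,\gamma)=O(\tau)$. Since $\partial_\gamma f=-1-\beta+2\gamma+2\beta\gamma-3\gamma^2$, we also have $\Ex\,\partial_\gamma f(\beta,\gamma')=-1+O(\tau)$. Expanding $f(\beta,\gamma'+p_i\xi)$ in powers of $p_i\xi$ gives
\begin{align*}
\Ex\left[x_{i,j}f(\beta,\gamma)\right]
&=\bar x\,\Ex f(\beta,\gamma)+p_i\,\Ex[\xi^2]\,\Ex\,\partial_\gamma f(\beta,\gamma')+O(p_i^2)\\
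&=-vp_i+O(\tau^2).
\end{align*}
Thus the deterministic polynomial $\bar S_i$ equals $-vp_i+O(\tau^2)$ at every such $\pp$. By Properties \ref{pro:norm} and \ref{pro:regular}, with high probability $\pp^0$ is such a vector and is regular. Substituting into (\ref{eqn:unif}) and (\ref{eqn:Ri}) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
Assume the conclusions of Properties \ref{pro:norm}--\ref{pro:resid}. For regular $\pp$, let $\yy=\gv-v\pp+R(\pp)$. By (\ref{eqn:decomp}) and Walras' law (\ref{eqn:walras}),
\[
z_i(\pp)=y_i-\form{\yy}{\pp}.
\]
For $\pp=\pp^0$, condition (\ref{eqn:opt}) says that $g_i-vp_i\le\form{\gv-v\pp}{\pp}$. Hence $z_i(\pp^0)\le2\|R(\pp^0)\|_\infty$, and Property \ref{pro:resid} gives (a).

For $\pp=\pp^*$, condition (\ref{eqn:opt}) says that $y_i\le\form{\yy}{\pp}$. Hence $z_i(\pp^*)\le0$ for all $i$, and $\pp^*$ is an equilibrium. By Property \ref{pro:contr}, the iterates stay in $K$ even with errors of size $\iota$, and
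\[
\|\pp^{\ell+1}-\pp^*\|_2\le\tfrac12\|\pp^\ell-\pp^*\|_2+\iota .
\]
Since $K$ has diameter less than $1$, part (b) follows.
\end{proof}

\section{Remarks and Open Questions}

\subsection{Related Results on Market Exchange Problems}

Most later work on the hardness of market equilibria concerns the worst case. Garg, Mehta, Vazirani, and Yazdanbod \cite{GMVY} proved that exact Leontief equilibria are \textbf{FIXP}-hard. Chen, Paparas, and Yannakakis \cite{CPY} proved \textbf{PPAD}-hardness for CES utilities with any fixed parameter below $-1$. For Fisher markets with separable piecewise-linear concave utilities, Deligkas, Fearnley, Hollender, and Melissourgos \cite{DFHM} proved hardness with a constant loss in utility under the PCP-for-\textbf{PPAD} conjecture. A proof of that conjecture has since been announced \cite{PCP}. We do not use it. Theorem \ref{thm:ptas} shows that any worst-case hardness of Leontief economies for constant $\epsilon$ disappears under constant perturbations.

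The idea that dispersed preferences stabilize aggregate demand is classical in economics; see Grandmont \cite{Grandmont} and Quah \cite{Quah}. Theorem \ref{thm:easy} measures how much adversarial structure this effect can overcome when there are as many goods as traders. Its proof uses two techniques from high-dimensional statistics. Contraction over sparse vectors appears in the analysis of iterative hard thresholding \cite{BD}, and leave-one-out arguments appear, for example, in \cite{EK}.

\subsection{Open Questions}

Our bounds leave the boundary of the hard region open.

\begin{question}[The Critical Window]
What is the complexity of the problem when $\sigma=n^{1/4\pm o(1)}$? What is it when $\sigma=n^s$ with $0<s<1/4$, and $\epsilon$ is a small constant times $\sigma^{-2}$?
\end{question}

Our algorithms may fail on a set of perturbations of probability $n^{-\omega(1)}$.

\begin{question}[Expected Time]
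For $\sigma\ge n^{1/4+\delta}$, can an $\epsilon$-equilibrium be found, whenever one exists, in expected time polynomial in $n$ and $\log(1/\epsilon)$?
\end{question}

\begin{thebibliography}{99}

\bibitem{Barman} S.~Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. In {\em STOC}, 2015.

\bibitem{BD} T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. {\em Applied and Computational Harmonic Analysis}, 27(3), 2009.

\bibitem{BBHR} S.~Boodaghians, J.~Brakensiek, S.~B. Hopkins, and A.~Rubinstein. Smoothed complexity of 2-player Nash equilibria. In {\em FOCS}, 2020. arXiv:2007.10857.

\bibitem{CDT} X.~Chen, X.~Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. {\em Journal of the ACM}, 56(3), 2009. arXiv:0704.1678.

\bibitem{CPY} X.~Chen, D.~Paparas, and M.~Yannakakis. The complexity of non-monotone markets. In {\em STOC}, 2013. arXiv:1211.4918.

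\bibitem{CSVY} B.~Codenotti, A.~Saberi, K.~Varadarajan, and Y.~Ye. Leontief economies encode nonzero sum two-player games. In {\em SODA}, 2006.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

\bibitem{EK} N.~El Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu. On robust regression with high-dimensional predictors. {\em Proceedings of the National Academy of Sciences}, 110(36), 2013.

\bibitem{GMVY} J.~Garg, R.~Mehta, V.~V. Vazirani, and S.~Yazdanbod. Settling the complexity of Leontief and PLC exchange markets under exact and approximate equilibria. In {\em STOC}, 2017. See also arXiv:1411.5060.

\bibitem{Grandmont} J.-M. Grandmont. Transformations of the commodity space, behavioral heterogeneity, and the aggregation problem. {\em Journal of Economic Theory}, 57(1), 1992.

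\bibitem{HT} L.-S. Huang and S.-H. Teng. On the approximation and smoothed complexity of Leontief market equilibria. arXiv:cs/0602090, 2006.

\bibitem{LMM} R.~J. Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In {\em ACM Conference on Electronic Commerce}, 2003.

\bibitem{PCP} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, September 2026.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Quah} J.~K.-H. Quah. The law of demand when income is price dependent. {\em Econometrica}, 65(6):1421--1442, 1997.

\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\em Journal of the ACM}, 51(3), 2004.

\bibitem{Vershynin} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

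\end{thebibliography}
\end{document}
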